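\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{KL}

\title{Noise-Averaged NTK Uncertainty Certifies Polynomial and Weight-Smoothed Networks Without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

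\begin{document}

\maketitle

\begin{abstract}
Uncertainty scores built from the empirical neural tangent kernel (NTK) are used to select training data for neural-network potentials and to judge when a potential can be trusted. These scores are derived for a linearized network, although the network in use is nonlinear and its kernel changes whenever it is retrained. Here, we prove that the scores, averaged over random weight perturbations, control the error of the nonlinear model. The clipped mean squared error on the acquisition distributions is at most eight times the sum of the training error, a weight-decay term, the average scores and a confidence term. The bound holds simultaneously for all weights and all sample sizes, for any adaptive acquisition rule, and has no width condition or linearization remainder. It applies directly to networks that are polynomial in their weights. For other standard architectures, including ReLU networks and MACE, it applies to the prediction averaged over Gaussian weight noise. If a fixed fraction of the labels is drawn at random, it gives a certified stopping rule for the whole candidate pool. The proof rests on a sharp inequality: for every polynomial model with complex Gaussian weights, Laplace's formula with an averaged Gauss--Newton log-determinant is a lower bound on the evidence. The same inequality extends the self-normalized bound and the online regret bound of kernel regression to both classes of networks. Counterexamples show that neither the weight perturbation nor the random labels can be omitted.
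\end{abstract}

\section{Introduction}
\label{sec:introduction}
A machine-learned interatomic potential is fitted to electronic-structure calculations, and these calculations are expensive. One would therefore like to know, without buying further labels, whether the potential is already accurate. For Gaussian-process (GP) and kernel models this is well understood. The posterior variance needs no labels, and the log-determinant that it generates controls prediction error and regret~\citep{vovk2001,seeger2008,srinivas2010,abbasi2011}.

AdaptNTK~\citep{ananth2026} carries the GP variance over to a trained network. It takes the gradient of the predicted energy with respect to the weights as a feature map, selects configurations greedily by their variance, and retrains after each batch. Its authors report strong correlations with error and propose the score as a basis for stopping acquisition. Their theory shows that a random sketch preserves the score. The link between score and error, however, rests on linearizing the network around its learned weights. Those weights depend on the labels, so kernel guarantees do not apply to the resulting features.

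The same gap is an old one in learning theory. The log-determinant of the curvature at the trained weights has long been proposed as the effective complexity of a network~\citep{mackay1992,hochreiter1997,maddox2020}. The usual argument expands the loss to second order and measures the volume of the resulting ellipsoid. In an over-parameterized network, the set of weights that fit the data is curved in a very large number of directions, and the ellipsoid need not lie near it. Proposition~\ref{prop:examples}(a) shows that this volume argument fails even for quadratic networks.

Here we show that the volume estimate becomes a true inequality when the weights are allowed to be complex. The graph of a holomorphic map is a minimal submanifold, so its curvature can only increase its Gaussian volume. The NTK log-determinant is the logarithm of the volume element of this graph, and it is plurisubharmonic. Together, these facts give Laplace's formula as a bound with no remainder. The complex weights then drop out, and our certificates involve only real networks and real kernels. Our contributions are as follows:

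\begin{itemize}[leftmargin=*,nosep]
\item We prove a dimension-free Laplace inequality for all complex polynomial maps, with equality for affine maps (Theorem~\ref{thm:laplace}).
\item We bound the clipped mean squared error of a polynomial or weight-smoothed network by its training objective and its noise-averaged NTK scores, for any training procedure and any adaptive acquisition rule (Theorem~\ref{thm:certificate}). With a fixed fraction of random labels, a label-free greedy pass certifies the error on the pool (Corollary~\ref{cor:stopping}).
\item For the same networks, we obtain a self-normalized bound under sub-Gaussian label noise and a regret bound for arbitrary sequences with bounded labels (Theorem~\ref{thm:online}).
\item We show that the certificate is false for the unperturbed kernel, and that the pool guarantee is false for purely greedy acquisition (Proposition~\ref{prop:examples}).
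\end{itemize}

Overall, three basic guarantees of kernel regression hold for these nonlinear networks, with the tangent kernel around the trained weights in place of a fixed kernel.

\section{Related Work}
\label{sec:related-work}
Most NTK guarantees concern wide networks that remain close to their linearization at initialization~\citep{jacot2018,chizat2019}. This includes generalization bounds~\citep{arora2019}, neural bandits~\citep{zhou2020} and neural active learning~\citep{wang2021}. Outside that regime, \citet{suzuki2018} and \citet{li2026} bound the error of fully connected networks by layerwise spectral quantities. The closest recent work is by \citet{kharel2026}, who also use the Jacobian Gram matrix at the trained weights. Their effective dimension is measured in the local Hessian metric of the nonlinear least-squares objective. Our bound uses first derivatives only and is uniform over all weight vectors, at the price of averaging over perturbations.

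PAC-Bayes bounds~\citep{mcallester1999,catoni2007} also use weight perturbations and the distance from initialization, usually with a Gaussian posterior~\citep{dziugaite2017}. An isotropic posterior pays, to leading order, for the trace of the kernel. Bounds in terms of the Hessian spectrum or the Fisher log-determinant have been derived from a quadratic model of the loss~\citep{yang2022} or up to second-order terms~\citep{miani2026}. We know of no earlier bound for nonlinear networks that has the NTK log-determinant and no such remainder.

Our geometric argument adapts the heat-kernel comparison for minimal submanifolds of \citet{cheng1984} and the weighted monotonicity formula of \citet{huisken1990}; see also \citet{ecker2004}. \citet{klartag2017} proved a related theorem, that Euclidean neighborhoods of complex-analytic sets have large Gaussian measure. We need neighborhoods measured in the output of the map, and obtain them by using the heat flow of the Jacobian log-determinant as the weight. The statistical steps that follow use standard tools: ghost samples~\citep{catoni2007}, mixtures of supermartingales~\citep{abbasi2011}, exponential weights~\citep{kivinen1999} and greedy submodular maximization~\citep{nemhauser1978}.

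\section{Background}
\label{sec:background}

\subsection{Neural tangent kernels and uncertainty}
Let $f(x;\theta)\in\R^k$ be a jointly measurable network, with configuration $x$ in a standard Borel space $\cX$ and weights $\theta\in\R^P$. The case $k=1$ is an energy model. Larger $k$ allows forces among the outputs, as in \citet{varga2026}. For a list $A=(x_1,\dots,x_n)$, with repeats allowed, write $f(A;\theta)\in\R^{nk}$ for the stacked outputs and $J_A(\theta)$ for their Jacobian. The empirical NTK matrix is $K_A(\theta)=J_A(\theta)J_A(\theta)^\top$. Concatenation of lists is written $AB$.

For $k=1$ and $\phi(x)=\nabla_\theta f(x;\theta)$, the AdaptNTK uncertainty is
\[
U(x\mid A)=\lambda\,\phi(x)^\top\bigl(J_A^\top J_A+\lambda I\bigr)^{-1}\phi(x).
\]
It is the GP posterior variance for this kernel. Appending $x$ to $A$ increases $\log\det(I+K_A/\lambda)$ by exactly $\log(1+U(x\mid A)/\lambda)$.

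\subsection{Networks and weight perturbations}
\label{sec:settings}
Before seeing the data, fix reference weights $\theta_0\in\R^P$, a weight scale $s>0$ and an error scale $\sigma>0$. Let $g\sim\mathcal N(0,I_P)$. To each weight vector $a\in\R^P$ we attach a predictor $f_a$ and a log-determinant $\Lambda_a$, in one of two settings.

\paragraph{Polynomial networks.} Each $f(x;\cdot)$ is a polynomial of degree at most $L$, where $L\ge1$. This covers networks of any depth and width with polynomial activations and tensor-product layers. The predictor is the network itself:
\[
f_a(x)=f(x;a),\qquad
\Lambda_a(A)=\E\log\det\bigl(I+K_A(a+s\tau g)/\lambda\bigr),\qquad
\lambda=\frac{\sigma^2}{e^2s^2}.
\]
The random amplitude $\tau\in[2^{-1/2},L]$ is given by $2\tau^2=1+L^2\sin^2(\omega Z)$, where $\omega=\operatorname{arsinh}(1/L)$ and $Z$ is an independent standard Cauchy variable. Since $2\tau^2\le1+Z^2$, its median is at most one for every $L$.

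\paragraph{Weight-smoothed networks.} Each $f(x;\cdot)$ is locally Lipschitz, with a gradient of at most polynomial growth. This covers ReLU, tanh and SiLU networks, and MACE. Both the prediction and the kernel are averaged:
\[
f_a(x)=\E f(x;a+sg),\qquad
\Lambda_a(A)=\log\det\bigl(I+\E K_A(a+sg)/\lambda\bigr),\qquad
\lambda=\frac{\sigma^2}{s^2}.
\]

In both settings, define the \emph{score} and the \emph{complexity} by
\[
u_a(x\mid A)=\Lambda_a(Ax)-\Lambda_a(A),\qquad
\cC_a(A)=\frac{|a-\theta_0|^2}{s^2}+\Lambda_a(A).
\]
For $k=1$, the score in the first setting is the mean of $\log(1+U/\lambda)$ over perturbed weights. In the second it is $\log(1+U/\lambda)$ for the averaged kernel. Given $a$, neither requires labels. The quantity $\Lambda_a(A)$ is the sum of the successive scores along $A$ and does not depend on their order. GP posterior covariances decrease under conditioning, so
\begin{equation}
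\label{eq:submodular}
0\le u_a(x\mid AB)\le u_a(x\mid A),\qquad
\Lambda_a(AB)\le\Lambda_a(A)+\sum_{x\in B}u_a(x\mid A).
\end{equation}

\section{Methods}
\label{sec:methods}

\subsection{Motivation and theoretical analysis}
For a linear model with Gaussian weights, the negative log-evidence is the sum of the misfit, the weight penalty and a log-determinant. Many guarantees for kernel regression follow from this identity, and they use only one of its two inequalities. That inequality holds for every complex polynomial model.

Let $W$ denote a standard complex Gaussian vector, with density $\pi^{-P}e^{-|w|^2}$ on $\CC^P$. A star denotes the conjugate transpose.

\begin{theorem}[Laplace inequality]
\label{thm:laplace}
Let $H:\CC^P\to\CC^N$ be a holomorphic polynomial map with Jacobian $DH$. For all $y\in\CC^N$ and $a,\xi\in\CC^P$,
\begin{equation}
\label{eq:laplace}
-\log\E\,e^{-|y-H(\xi+W)|^2}
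\le|y-H(a)|^2+|a-\xi|^2+\E\log\det\bigl(I+DH(a+W)\,DH(a+W)^*\bigr).
\end{equation}
Equality holds if $H$ is affine and $a$ minimizes the right-hand side.
\end{theorem}

No constant depends on the dimensions or the degree, and $a$ need not be a stationary point. The next statement replaces the complex Jacobian with the real kernels of Section~\ref{sec:settings}.

\begin{corollary}[Evidence bound for real networks]
\label{cor:evidence}
In either setting, $a\mapsto f_a(x)$ extends to an entire function $w\mapsto f_w(x)$ on $\CC^P$. Let $\Pi$ be the law of $\theta_0+sW$. For every list $A$ of length $n$, every $y\in\R^{nk}$ and every $a\in\R^P$,
\begin{equation}
\label{eq:evidence}
-\log\int e^{-|y-f_w(A)|^2/\sigma^2}\,\Pi(dw)\le\frac{|y-f_a(A)|^2}{\sigma^2}+\cC_a(A).
\end{equation}
\end{corollary}

The left-hand side does not depend on $a$. A probabilistic bound on this single quantity therefore gives a bound for all weight vectors at once, each with its own kernel. This is why the kernel may be learned from the labels. Both results are proved in Appendix~\ref{app:laplace}.

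\subsection{Sequential acquisition with a certified stopping rule}
Let the labeled examples $(x_t,y_t)\in\cX\times\R^k$ be adapted to a filtration $(\cF_t)$. Let $\mu_t$ be the conditional law of $(x_t,y_t)$ given $\cF_{t-1}$, and put $A_n=(x_1,\dots,x_n)$. The law $\mu_t$ may be a point mass at a greedy choice, a distribution on a pool, or the ensemble generated by the current potential. The labels need not come from the model class. We measure error by
\[
\ell_a(x,y)=\min\bigl\{|f_a(x)-y|^2/\sigma^2,\,1\bigr\}.
\]

\begin{theorem}[NTK error certificate]
\label{thm:certificate}
In either setting, for $0<\delta<1$, the following holds with probability at least $1-\delta$, simultaneously for all $n\ge1$ and all $a\in\R^P$:
\begin{equation}
\label{eq:certificate}
\sum_{t=1}^n\E_{\mu_t}\ell_a\le
8\left[\sum_{t=1}^n\ell_a(x_t,y_t)+\frac{|a-\theta_0|^2}{s^2}+S_n(a)+\log\frac1\delta\right],
\end{equation}
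where
\[
S_n(a)=\min\left\{\Lambda_a(A_n)+\sum_{t=1}^n\E_{\mu_t}u_a(x\mid A_n),\ \ \sup_{|A|=2n}\Lambda_a(A)\right\}.
\]
\end{theorem}

For independent samples from one distribution, divide by $n$. The left-hand side becomes the test error. The term $S_n(a)/n$ is at most the mean sequential score of the training configurations plus the mean score of an unlabeled configuration. Since the bound is uniform in $a$, the choice of optimizer plays no role.

To certify a whole pool, it suffices to mix some random draws into the acquisition rule. The greedy selection of AdaptNTK then supplies the complexity term.

\begin{corollary}[Certified stopping]
\label{cor:stopping}
In either setting, let $\cX$ be a finite pool with fixed labels $y(x)$ and a distribution $\mu$. Suppose that each acquisition is, with probability $\epsilon>0$, a fresh draw from $\mu$, and is otherwise chosen by any rule. For weights $a$, run $n$ label-free greedy steps from the empty list $B_0$, forming $B_t$ by appending a maximizer of $u_a(\cdot\mid B_{t-1})$ over $\cX$. Put
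\[
\Gamma_n(a)=\sum_{t=1}^n\max_{x\in\cX}u_a(x\mid B_{t-1}).
\]
With probability at least $1-\delta$, simultaneously for all $n$ and $a$,
\begin{equation}
\label{eq:stopping}
\E_\mu\min\bigl\{|f_a(x)-y(x)|^2,\sigma^2\bigr\}
\le\frac{8}{\epsilon n}\left[\sum_{t=1}^n|f_a(x_t)-y_t|^2+\frac{\sigma^2}{s^2}|a-\theta_0|^2+3\sigma^2\Gamma_n(a)+\sigma^2\log\frac1\delta\right].
\end{equation}
\end{corollary}

The first two terms in the bracket form the weight-decay training objective. One may retrain after every batch, evaluate \eqref{eq:stopping} at the new weights, and stop as soon as it falls below a target. The random labels are used for training, so nothing is held out. A union bound allows $s$ and $\sigma$ to be chosen from a grid afterwards.

If the objective stays bounded and $\Gamma_n(a)=O(n^\alpha)$ at the trained weights, the error is $O(n^{\alpha-1})$, whatever the number of parameters. For polynomial networks the bound also recovers parametric rates. Concavity of the log-determinant gives $\Gamma_n(a)\le P\log(1+n\kappa/(P\lambda))$, where $\kappa=\max_x\E\tr K_x(a+s\tau g)$.

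\paragraph{Configuration-dependent error bars.} Let $c_t(x)>0$ be determined by $\cF_{t-1}$, for example a recalibrated uncertainty from the previous round. Apply Theorem~\ref{thm:certificate} to the inputs $(x,c)$, the network $f(x;\theta)/c$ and the labels $y/c$. Its left-hand side is then at least $\sum_t\mu_t\{|f_a(x)-y|>\sigma c_t(x)\}$. The scores of the rescaled features thus bound how often these error bars fail.

\paragraph{Forces from energy features.} Let $f$ be an energy model with $x\in\R^d$. The network with outputs $\frac12[f(x-\eta e_i;\theta)-f(x+\eta e_i;\theta)]$, $i\le d$, predicts $\eta$ times the central-difference force. Its kernel matrix on $A$ is $DK_{A^\eta}D^\top$, where $A^\eta$ lists the $2d|A|$ displaced configurations and $D$ is a fixed matrix of operator norm at most one. Its log-determinant is therefore at most $\Lambda_a(A^\eta)$. Hence \eqref{eq:stopping} holds for this force model with $\Gamma_n$ replaced by $\Gamma_{2dn}$, computed from energy features on the displaced pool.

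\subsection{Noisy labels and arbitrary trajectories}
Corollary~\ref{cor:evidence} also extends two other standard guarantees.

\begin{theorem}[Self-normalized and regret bounds]
\label{thm:online}
The following hold in either setting.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $y_t=f^\star(x_t)+z_t$ for a fixed measurable function $f^\star$. Assume that $\E[e^{\langle v,z_t\rangle}\mid\cF_{t-1},x_t]\le e^{\nu^2|v|^2/2}$ for all $v\in\R^k$, and that $\sigma^2\ge8\nu^2$. With probability at least $1-\delta$, for all $n$ and $a$,
\[
\sum_{t=1}^n|f_a(x_t)-f^\star(x_t)|^2\le2\sum_{t=1}^n\bigl(|y_t-f_a(x_t)|^2-|z_t|^2\bigr)+\sigma^2\Bigl(\cC_a(A_n)+\log\frac1\delta\Bigr).
\]
\item Let $\sigma^2\ge8Y^2$. There is a forecaster that computes $\widehat y_t$ from $x_t$ and the earlier examples such that, for every sequence with $|y_t|\le Y$ and every $n$,
\[
\sum_{t=1}^n|y_t-\widehat y_t|^2\le\inf_{a\in\R^P}\left\{\sum_{t=1}^n|y_t-f_a(x_t)|^2+\frac{\sigma^2}{s^2}|a-\theta_0|^2+\sigma^2\Lambda_a(A_n)\right\}.
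\]
\end{enumerate}
\end{theorem}

For linear models these are, up to constants, the bounds of \citet{abbasi2011} and \citet{vovk2001}. Combining part~(a) with Theorem~\ref{thm:certificate}, applied to the noiseless labels $f^\star(x_t)$, bounds the out-of-sample distance to $f^\star$. Part~(b) makes no probabilistic assumption, so it covers correlated molecular-dynamics trajectories. The proofs are given in Appendix~\ref{app:statistics}.

\section{Counterexamples}
\label{sec:examples}
Our analysis adds three things to the usual heuristic: complex weights in the proof, perturbed weights in the score, and random labels in the acquisition. None of them can simply be removed.

\begin{proposition}
\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Real weights.} Let $H(\theta)=\beta\,\theta^\top O\theta/\sqrt P$, with $O$ real, symmetric and orthogonal. At $y=0$ and $a=\xi=0$, the right-hand side of \eqref{eq:laplace} is at most $\log(1+4\beta^2)$. In contrast, every Gaussian measure $Q$ on $\R^P$ satisfies
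\[
\E_QH^2+\KL\bigl(Q\,\|\,\mathcal N(0,I_P)\bigr)\ge\min\{\beta^2/4,\ P/50\}.
\]
If $O=I$ and $\beta=1$, this cost is at least $P/16-\log2$ for every probability measure $Q$ on $\R^P$.
\item \emph{Unperturbed scores.} For every finite pool and every $\eta>0$, there are labels and a cubic network with the following property. For any training set, some $a$ with $|a-\theta_0|\le\eta$ has zero training error, zero unperturbed uncertainty on the entire pool, and error one on every unlabeled configuration.
\item \emph{Purely greedy acquisition.} Fix $s$, $\sigma$ and either setting. For all large $n$ there are a quadratic network and a pool with realizable labels such that $n$ greedy acquisitions, each followed by exact minimization of the weight-decay objective, end with objective zero and $\Gamma_n(a)=O(\log n)$. Yet the error exceeds $\sigma$ on $99\%$ of the pool.
\end{enumerate}
\end{proposition}

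The cost in part~(a) is the one that a PAC-Bayes argument with the standard Gaussian prior minimizes. For Gaussian posteriors it can be exponentially larger than the log-determinant. Part~(c) is a failure of global identifiability, of the kind that convergence proofs for adaptive optimal design exclude by assumption~\citep{freise2019}. The constructions are given in Appendix~\ref{app:examples}.

\section{Limitations}
\label{sec:limitations}
First, the certificates concern clipped average errors. They do not cover every individual configuration, and they do not show that greedy selection is better than random selection. Second, for non-polynomial architectures they concern the weight-smoothed predictor. Transferring them to $f(\cdot;a)$ adds the discrepancy between the two predictors, which can be measured without labels. Third, we use exact features and exact expectations, and do not analyze sketching or Monte Carlo error. Fourth, we give no efficient implementation of the forecaster in Theorem~\ref{thm:online}(b). Finally, we have not evaluated the bounds numerically. A small $s$ inflates the weight-decay term and a large $s$ inflates the scores, so the bound may be uninformative for a particular potential.

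\section{Conclusion}
\label{sec:conclusion}
Noise-averaged NTK uncertainty controls the average error of polynomial and weight-smoothed networks without any linearization assumption. The reason is geometric: over the complex numbers, the curvature of a model cannot push its evidence below the averaged Laplace value. With a fraction of random labels, this turns the greedy scores of AdaptNTK into a stopping rule that remains valid under retraining. Measuring the tightness of the certificate for trained potentials is the natural next step.

\clearpage
\appendix

\section*{Supplementary Information}
Appendix~\ref{app:laplace} proves the Laplace inequality and transfers it to real networks. Appendix~\ref{app:statistics} derives the statistical guarantees. Appendix~\ref{app:examples} contains the counterexamples.

\section{Proof of the Laplace inequality}
\label{app:laplace}

We use the following fact twice. If $Q$ is a matrix of holomorphic functions, then $\log\det(I+QQ^*)$ is plurisubharmonic. Indeed, by the Cauchy--Binet formula, the determinant is a sum of squared moduli of holomorphic minors, one of which equals $1$.

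\subsection{Proof of Theorem~\ref{thm:laplace}}
Set
\[
h(w)=H(a+w)-H(a),\qquad \Psi(w)=(w,h(w)),\qquad b=(\xi-a,\ y-H(a)).
\]
Define $\rho=|\Psi|^2$, $q=2\re(b^*\Psi)$ and $\varphi=\log\det(I+Dh\,Dh^*)$. The substitution $\xi+W=a+w$ gives
\[
\E\,e^{-|y-H(\xi+W)|^2}=\pi^{-P}\int e^{-|\Psi-b|^2}\,dw=e^{-|b|^2}\pi^{-P}\int e^{q-\rho}\,dw,
\]
where $dw$ is Lebesgue measure on $\CC^P$. It therefore suffices to prove
\begin{equation}
\label{eq:goal}
\pi^{-P}\int e^{q-\rho}\,dw\ge e^{-\E\varphi(W)}.
\end{equation}

\paragraph{The Laplacian of the graph.}
Let $\partial_j$ and $\bar\partial_j$ be the Wirtinger derivatives. For a smooth real function $v$, write $\partial v$ for the column vector $(\partial_jv)_j$ and $\mathsf Hv$ for the Hermitian matrix $(\partial_j\bar\partial_lv)_{jl}$. Let $T=(\partial_j\Psi_i)_{ji}$, a $P\times(P+N)$ matrix, and put
\[
G=\mathsf H\rho=TT^*\succeq I,\qquad \cL v=\tr(G^{-1}\mathsf Hv).
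\]
Then $\det G=e^\varphi$ and $\cL\rho=P$. Also $\cL q=0$, because $q$ is the real part of a holomorphic function. The chain rule gives
\begin{equation}
\label{eq:chain}
\cL e^v=e^v\bigl(\cL v+(\partial v)^*G^{-1}\partial v\bigr).
\end{equation}

The operator $\cL$ is symmetric with respect to $\det G\,dw$. To see this, let $V=(\det G)G^{-1}$. The entries of $G$ are $\partial_j(\bar\partial_l\rho)=\bar\partial_l(\partial_j\rho)$, so Piola's identity for the cofactors of a Jacobian matrix gives $\sum_j\partial_jV_{lj}=0$ and $\sum_l\bar\partial_lV_{lj}=0$. Whenever the boundary terms vanish, two integrations by parts yield
\begin{equation}
\label{eq:symmetry}
\int v\,\cL p\,\det G\,dw=-\int\sum_{j,l}V_{lj}\,\partial_jv\,\bar\partial_lp\,dw=\int p\,\cL v\,\det G\,dw.
\end{equation}

\paragraph{A forward supersolution.}
For $0<t\le1$, let $p_t=(\pi t)^{-P}e^{-\rho/t}$. We have $\partial\rho=T\overline\Psi$, and $T^*(TT^*)^{-1}T$ is an orthogonal projection. Hence $(\partial\rho)^*G^{-1}\partial\rho\le\rho$, and \eqref{eq:chain} gives
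\begin{equation}
\label{eq:forward}
\cL p_t\le\Bigl(-\frac Pt+\frac{\rho}{t^2}\Bigr)p_t=\frac{\partial p_t}{\partial t}.
\end{equation}

\paragraph{A backward subsolution.}
For $0\le t\le1$, let $\psi_t(w)=\E\varphi(w+\sqrt{1-t}\,W)$. This function solves the flat backward heat equation $\partial\psi_t/\partial t=-\tr\mathsf H\psi_t$. Since $\varphi$ is plurisubharmonic, $\mathsf H\psi_t\succeq0$. Put $v_t=e^{q-\psi_t}$. By \eqref{eq:chain} and $G^{-1}\preceq I$,
\begin{equation}
\label{eq:backward}
\frac{\partial v_t}{\partial t}+\cL v_t\ge v_t\,\tr\bigl[(I-G^{-1})\mathsf H\psi_t\bigr]\ge0.
\end{equation}

\paragraph{Monotonicity.}
Let $m(t)=\int v_t\,p_t\det G\,dw$. Since $\det G$ is a polynomial in $w$ and $\bar w$ that is at least one, all derivatives of $\varphi$, $\psi_t$ and $V$ grow at most polynomially, uniformly in $t$. Moreover $\psi_t\ge0$, $q\le2|b|\sqrt\rho$ and $\rho\ge|w|^2$. For $t$ in a compact subset of $(0,1]$, every integrand that occurs is therefore bounded by a polynomial times $e^{-|w|^2/2}$. This justifies differentiation under the integral and the use of \eqref{eq:symmetry}. By \eqref{eq:forward}, \eqref{eq:symmetry} and \eqref{eq:backward},
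\[
m'(t)\ge\int\Bigl(\frac{\partial v_t}{\partial t}\,p_t+v_t\,\cL p_t\Bigr)\det G\,dw
=\int\Bigl(\frac{\partial v_t}{\partial t}+\cL v_t\Bigr)p_t\det G\,dw\ge0.
\]

At $t=1$ we have $e^{-\psi_1}\det G=1$, so $m(1)$ is the left-hand side of \eqref{eq:goal}. As $t\downarrow0$, substitute $w=\sqrt t\,z$. Because $\Psi(0)=0$, we have $\rho(\sqrt t\,z)/t\to|z|^2+|Dh(0)z|^2$ and $q(\sqrt t\,z)\to0$. Fatou's lemma gives
\[
\liminf_{t\downarrow0}m(t)\ge e^{-\psi_0(0)}\det G(0)\;\pi^{-P}\!\int e^{-|z|^2-|Dh(0)z|^2}\,dz=e^{-\E\varphi(W)}.
\]
This proves \eqref{eq:goal}.

If $H$ is affine, then $\varphi$ is constant. At the minimizing $a$, the vector $b$ is orthogonal to the range of $\Psi$, so $q=0$ and \eqref{eq:goal} is an equality. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:evidence}}
Fix $A$, $y$ and $a$. In each setting we consider the map $H(w)=f_{a+sw}(A)/\sigma$, with data $y/\sigma$, base point $0$ and center $\xi=(\theta_0-a)/s$. The left-hand side of \eqref{eq:laplace} is then that of \eqref{eq:evidence}, and the first two terms on the right are $|y-f_a(A)|^2/\sigma^2$ and $|a-\theta_0|^2/s^2$.

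\paragraph{Polynomial networks.}
The extension is the polynomial itself, and Theorem~\ref{thm:laplace} applies directly. It remains to bound its last term by $\Lambda_a(A)$. We use a matrix form of the classical Bernstein--Walsh argument.

Write $W=(g_1+ig_2)/\sqrt2$ with independent real standard Gaussian vectors, and condition on them. The matrix polynomial
\[
R(\zeta)=J_A\bigl(a+s(g_1+\zeta g_2)/\sqrt2\bigr)
\]
has degree at most $L-1$, and $DH(W)=(s/\sigma)R(i)$. Therefore
\[
Q(z)=z^{L-1}R\bigl(L(z-z^{-1})/(2i)\bigr)
\]
is a polynomial in $z$, and $\log\det(I+QQ^*/\lambda)$ is subharmonic. Since $L\sinh\omega=1$, we have $Q(e^{-\omega})=e^{-(L-1)\omega}R(i)$. On the unit circle, $Q(e^{it})$ equals $R(L\sin t)$ up to a phase.

The identity $\E e^{ij\omega Z}=e^{-|j|\omega}$ for integers $j$ shows that $e^{i\omega Z}$ is distributed according to the Poisson kernel of the unit disc at $e^{-\omega}$. Also $(L-1)\omega\le1$, so $s^2/\sigma^2\le e^{-2(L-1)\omega}/\lambda$. Subharmonicity now gives
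\begin{align*}
\log\det\bigl(I+DH(W)DH(W)^*\bigr)
&\le\log\det\bigl(I+Q(e^{-\omega})Q(e^{-\omega})^*/\lambda\bigr)\\
&\le\E_Z\log\det\Bigl(I+\tfrac1\lambda K_A\bigl(a+s(g_1+L\sin(\omega Z)g_2)/\sqrt2\bigr)\Bigr).
\end{align*}
Given $Z$, the last argument has the law of $a+s\tau g$. Averaging over $g_1$ and $g_2$ gives $\Lambda_a(A)$.

\paragraph{Weight-smoothed networks.}
The extension is the Segal--Bargmann transform~\citep{bargmann1961},
\[
f_w(x)=(2\pi s^2)^{-P/2}\int_{\R^P}f(x;\theta)\exp\Bigl(-\frac1{2s^2}\sum_j(\theta_j-w_j)^2\Bigr)d\theta.
\]
It is entire because $f(x;\cdot)$ has polynomial growth. Expand $F(g)=f(A;a+sg)/\sigma$ in the orthonormal Hermite polynomials as $F=\sum_\alpha c_\alpha\mathsf h_\alpha$, with $c_\alpha\in\R^{nk}$. The generating function $e^{g^\top w-w^\top w/2}=\sum_\alpha\mathsf h_\alpha(g)w^\alpha/\sqrt{\alpha!}$ converges in $L^2$, so
\[
H(w)=\E\bigl[F(g)\,e^{g^\top w-w^\top w/2}\bigr]=\sum_\alpha c_\alpha\frac{w^\alpha}{\sqrt{\alpha!}}.
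\]
Let $H_r$ be the part of this series with $|\alpha|\le r$. The monomials $W^\alpha/\sqrt{\alpha!}$ are orthonormal. By Gaussian integration by parts, $\partial F/\partial g_j$ has Hermite coefficients $\sqrt{\alpha_j+1}\,c_{\alpha+e_j}$. Parseval's identity in both spaces gives
\[
\E\bigl[DH_r(W)DH_r(W)^*\bigr]=\sum_{|\alpha|\le r}|\alpha|\,c_\alpha c_\alpha^\top
\preceq\sum_\alpha|\alpha|\,c_\alpha c_\alpha^\top
=\E\bigl[DF\,DF^\top\bigr]=\frac{\E K_A(a+sg)}{\lambda}.
\]
Apply Theorem~\ref{thm:laplace} to $H_r$, noting that $H_r(0)=H(0)$. By concavity and monotonicity of the log-determinant, its last term is at most $\Lambda_a(A)$. Finally, $H_r\to H$ pointwise and the integrand on the left is at most one. Bounded convergence gives \eqref{eq:evidence}. \hfill$\square$

\section{Proofs of the statistical guarantees}
\label{app:statistics}
We use Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\sup_nM_n\le1/\delta$ with probability at least $1-\delta$.

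\subsection{Proof of Theorem~\ref{thm:certificate}}
Define $\ell_w$ for complex $w$ by the same formula as $\ell_a$, and let
\[
M_n=\int\prod_{t=1}^n\Bigl(e^{-\ell_w(x_t,y_t)/2}\;\E_{\mu_t}e^{\ell_w/4}\Bigr)\Pi(dw).
\]
For $\ell\in[0,1]$, convexity gives $e^{-\ell/2}\le1-\ell/3$ and $e^{\ell/4}\le1+\ell/3$. The $t$-th factor therefore has conditional mean at most $1-(\E_{\mu_t}\ell_w)^2/9\le1$. Thus $M_n$ is a nonnegative supermartingale. Work on the event that $M_n\le1/\delta$ for all $n$. The rest of the argument is deterministic.

Fix the data, $n$ and $a$. Draw independent ghost examples $(x_t',y_t')\sim\mu_t$. Write $\E'$ for their expectation and $A_n'$ for their configurations. Then
\[
M_n=\E'\int\exp\Bigl(\frac14\sum_t\ell_w(x_t',y_t')-\frac12\sum_t\ell_w(x_t,y_t)\Bigr)\Pi(dw).
\]
Let $d_w(x)=|f_w(x)-f_a(x)|^2/\sigma^2$. The triangle inequality gives $\ell_w\le2\ell_a+2d_w$ and $\ell_w\ge\ell_a/2-d_w$. The exponent is therefore at least
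\[
\frac18\sum_t\ell_a(x_t',y_t')-\sum_t\ell_a(x_t,y_t)-\sum_{x\in A_nA_n'}d_w(x).
\]
Apply Corollary~\ref{cor:evidence} to the list $A_nA_n'$ with $y=f_a(A_nA_n')$. It gives
\[
\int\exp\Bigl(-\sum_{x\in A_nA_n'}d_w(x)\Bigr)\Pi(dw)\ge e^{-\cC_a(A_nA_n')}.
\]
By Jensen's inequality for $\E'$,
\[
\log\frac1\delta\ge\log M_n\ge\frac18\sum_t\E_{\mu_t}\ell_a-\sum_t\ell_a(x_t,y_t)-\frac{|a-\theta_0|^2}{s^2}-\E'\Lambda_a(A_nA_n').
\]
The list $A_nA_n'$ has length $2n$. Together with \eqref{eq:submodular}, this gives $\E'\Lambda_a(A_nA_n')\le S_n(a)$ and proves \eqref{eq:certificate}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:stopping}}
The conditional law of $x_t$ dominates $\epsilon\mu$, so the left-hand side of \eqref{eq:certificate} is at least $\epsilon n\,\E_\mu\ell_a$. By \eqref{eq:submodular}, the greedy scores are nonincreasing. Hence $\max_xu_a(x\mid B_n)\le\Gamma_n(a)/n$, while $\Lambda_a(B_n)=\Gamma_n(a)$. Every list $A$ of length $2n$ then satisfies
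\[
\Lambda_a(A)\le\Lambda_a(B_nA)\le\Lambda_a(B_n)+2n\max_xu_a(x\mid B_n)\le3\Gamma_n(a).
\]
Substitute this into \eqref{eq:certificate} and multiply by $\sigma^2/(\epsilon n)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:online}}
\paragraph{Part (a).}
Let $\Delta_{w,t}=f_w(x_t)-f^\star(x_t)$, and write $\Delta_w$ and $z$ for the stacked vectors up to time $n$. Put
\[
M_n=\int\exp\Bigl(\frac{4\langle z,\re\Delta_w\rangle-|\Delta_w|^2}{\sigma^2}\Bigr)\Pi(dw)
=e^{|2z|^2/\sigma^2}\int e^{-|2z-\Delta_w|^2/\sigma^2}\,\Pi(dw).
\]
For fixed $w$, the factor contributed by step $t$ has mean at most
\[
\exp\bigl(8\nu^2|\re\Delta_{w,t}|^2/\sigma^4-|\Delta_{w,t}|^2/\sigma^2\bigr)\le1
\]
given $\cF_{t-1}$ and $x_t$. So $M_n$ is a nonnegative supermartingale. On the event given by Ville's inequality, Corollary~\ref{cor:evidence} with $y=f^\star(A_n)+2z$ yields
\[
4\langle z,\Delta_a\rangle-|\Delta_a|^2\le\sigma^2\bigl(\cC_a(A_n)+\log(1/\delta)\bigr)
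\]
for all $n$ and $a$. The left-hand side equals $|\Delta_a|^2-2(|z-\Delta_a|^2-|z|^2)$, which proves the claim.

\paragraph{Part (b).}
Let $v_w(x)$ be the projection of $\re f_w(x)$ onto the ball of radius $Y$ in $\R^k$. Then $|y_t-v_w(x_t)|\le|y_t-f_w(x_t)|$. Define
\[
E_t(w)=\exp\Bigl(-\frac1{\sigma^2}\sum_{r\le t}|y_r-v_w(x_r)|^2\Bigr),\qquad
\widehat y_t=\frac{\int v_w(x_t)E_{t-1}(w)\,\Pi(dw)}{\int E_{t-1}\,d\Pi}.
\]
The function $v\mapsto e^{-|y_t-v|^2/\sigma^2}$ is concave where $|y_t-v|^2\le\sigma^2/2$, and this region contains the ball. Jensen's inequality gives
\[
e^{-|y_t-\widehat y_t|^2/\sigma^2}\ge\frac{\int E_t\,d\Pi}{\int E_{t-1}\,d\Pi}.
\]
Multiplying over $t$, we obtain
\[
\sum_{t=1}^n|y_t-\widehat y_t|^2\le-\sigma^2\log\int E_n\,d\Pi\le-\sigma^2\log\int e^{-|y-f_w(A_n)|^2/\sigma^2}\,\Pi(dw).
\]
Corollary~\ref{cor:evidence} completes the proof. \hfill$\square$

\section{Proof of Proposition~\ref{prop:examples}}
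\label{app:examples}

\paragraph{Part (a).}
We have $\E|DH(W)|^2=4\beta^2$, so the first claim follows from Jensen's inequality.

Let $Q$ be Gaussian with covariance $\Sigma$. Each eigenvalue of $\Sigma$ below $1/2$ contributes at least $(\log2-1/2)/2>0.09$ to the relative entropy. If there are more than $P/4$ such eigenvalues, the cost exceeds $P/50$. Otherwise $\Sigma\succeq E/2$ for an orthogonal projection $E$ of rank at least $3P/4$. The ranges of $E$ and $OEO$ meet in dimension at least $P/2$, so
\[
\E_QH^2\ge\operatorname{Var}_QH\ge\frac{2\beta^2}{P}\tr(O\Sigma O\Sigma)\ge\frac{\beta^2}{2P}\tr(OEOE)\ge\frac{\beta^2}4.
\]

For $O=I$ and $\beta=1$, the chi-square lower-tail bound gives
\[
\E e^{-H(g)^2}\le\mathbb P(|g|^2\le P/2)+e^{-P/4}\le2e^{-P/16}.
\]
By the Gibbs variational principle, the cost of any $Q$ is at least $-\log\E e^{-H(g)^2}$.

\paragraph{Part (b).}
Number the pool $1,\dots,m$ and give every configuration the label $1$. Put $r=\eta/\sqrt m$, $\theta_0=0$ and
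\[
f(i;\theta)=3(\theta_i/r)^2-2(\theta_i/r)^3.
\]
Take $a_i=r$ for labeled $i$ and $a_i=0$ otherwise. The prediction is $1$ on labeled configurations and $0$ elsewhere. Every gradient vanishes at $a$, and $|a|\le\eta$.

\paragraph{Part (c).}
Take one weight and $\theta_0=n$. The pool has $n$ configurations of type~I, with $f=\theta^2$, and $99n$ of type~II, with $f=\theta$. The labels are those of $f_{-n}$. In both settings, $f_n$ and $f_{-n}$ agree on type~I and differ by $2n$ on type~II. As long as only type~I has been labeled, the unique minimizer of the objective is $a=n$, with value zero.

At the first step, the type~I score is of order $\log n$ and the type~II score is $\log(1+1/\lambda)$. Now suppose that $t$ configurations have been selected, all of type~I, with $1\le t\le n$.

For type~I, $U/\lambda=\kappa/(\lambda+t\kappa)$. Here $\kappa=4(n+s\tau g)^2$ in the polynomial setting and $\kappa=4(n^2+s^2)$ in the smoothed setting. For large $n$, we have $\kappa\ge\lambda$ with probability at least $1/2$. The type~I score thus lies between $\frac12\log(1+\frac1{n+1})$ and $1/t$.

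For type~II, the two settings give respectively
\[
\frac U\lambda=\frac1{\lambda+4t(n+s\tau g)^2}\qquad\text{and}\qquad U=\frac{\lambda+4ts^2}{\lambda+4t(n^2+s^2)}.
\]
Since $\tau\le2$, the probability that $|n+s\tau g|<n/2$ is exponentially small. The type~II score is therefore $O(n^{-2})$ in both settings, uniformly in $t$.

For large $n$, greedy selection consequently chooses type~I at every step. It ends with $a=n$ and $\Gamma_n(a)\le O(\log n)+\sum_{t<n}1/t=O(\log n)$, while the error on type~II is $2n>\sigma$. \hfill$\square$

\end{document}
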